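# Local Time and the Choice of the Number of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel and Yan (2008) suggested choosing the number of neighbors in the Levina–Bickel dimension estimate by making the mean and the standard deviation of the log distance ratios as close as possible. We determine what this rule does. Over a suitably restricted range it attains the optimal rate, with a limit law that is governed by Brownian local time and has no mean. Over the whole sample it can be captured by a spurious solution, and on smooth manifolds the critical dimension for this is two. Two modifications with no tuning parameters attain the optimal rate in every dimension.

*AMS (2000) subject classification.* Primary 62G20, 62G32, 60J55.

*Keywords and phrases.* Dimension estimation, nearest neighbors, Hill estimator, adaptation, local time.

## 1 Introduction

In 2005, Levina and Bickel showed how to estimate the dimension of a data set from ratios of nearest neighbor distances. Let $R_1\le\dots\le R_n$ be the distances from a fixed point $\mathbf x$ to an i.i.d. sample, and put

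$$W_k=\frac1k\sum_{j=1}^k\log\frac{R_{k+1}}{R_j},\qquad S_k^2=\frac1k\sum_{j=1}^k\Big(\log\frac{R_{k+1}}{R_j}-W_k\Big)^2 .$$

Their local estimate, with the index shifted by one, is $\hat m_k=1/W_k$. On a smooth manifold of dimension $m$, the best $k$ is typically of order $n^{4/(m+4)}$. It thus depends on the quantity being estimated.

In discussing their first theorem, Bickel and Yan (2008) observed that $S_k$ also estimates $1/m$, and proposed taking the $k$ at which the two estimates agree best. We read this as minimizing $|W_k-S_k|$. More generally, for $0\le a\le1$, let

$$\hat k\in\mathop{\arg\min}_{1\le k\le K_n}\;k^a|W_k-S_k|,\qquad \hat m=\hat m_{\hat k}. \tag{1.1}$$

The original rule is $a=0$, and no range $K_n$ was specified for it. Later limit theory, such as that of Penrose and Yukich (2013), takes $k$ as given. As far as we know, the rule has not been analyzed.

Does it work? The criterion contains no variance term and no threshold, yet we shall see that it finds the right order of $k$ by itself. It can also be trapped, in a way that depends sharply on the dimension. Table 1 shows the simplest case.

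*Table 1. The rule with $a=0$ and $K_n=n-1$, for standard normal data in $\mathbb R^m$.*

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\lVert\mathbf x\rVert^2<m$ | optimal rate | optimal rate | optimal rate |
| $\lVert\mathbf x\rVert^2>m$ | optimal rate | fails with probability bounded away from 0 and 1 | converges to a constant larger than $m$ |

Section 2 relates the question to earlier work, and Section 3 describes the structure of the criterion. Section 4 contains the theorems and their proofs.

## 2 Choosing $k$ in Tail Index Estimation

The statistic $W_k$ is the estimator of Hill (1975) applied to the reciprocal distances, and the relevant literature is mostly in that language. If the bias is of order $(k/n)^\rho$, the optimal rate is $n^{-\rho/(1+2\rho)}$; see Hall (1982) and Hall and Welsh (1984).

Drees and Kaufmann (1998) and Danielsson et al. (2001) estimate the optimal $k$ consistently, using pilot estimates or auxiliary tuning sequences. Guillou and Hall (2001) compare a bias diagnostic with a critical value. Carpentier and Kim (2015) and Boucheron and Thomas (2015) obtain guarantees over wider classes, at the price of an iterated logarithm which is unavoidable there; see also Lederer, Sabourin and Taheri (2025). The ratio $S_k/W_k$ is a residual coefficient of variation, whose Gaussian limit was used for testing by del Castillo, Daoudi and Lockhart (2014).

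The closest work is that of Drees, Janßen, Resnick and Wang (2020), on the minimum Kolmogorov distance rule of Clauset, Shalizi and Newman (2009). For tails that are exactly Pareto beyond a threshold, they obtain a random limiting sample fraction as the minimizer of a limiting criterion.

That approach does not apply to (1.1), because our limiting criterion vanishes on an uncountable set. The minimizer is decided at a much finer scale than the central limit theorem sees. The finer analysis also leads to rules that attain the optimal rate for every $\rho>0$ with no search range, critical value, pilot estimate or auxiliary sequence. We know of no earlier rule for which this has been proved.

## 3 The Two Curves

Summation by parts and the updating formula for a variance (Welford, 1962) give

$$kW_k=\sum_{j\le k}j\log\frac{R_{j+1}}{R_j},\qquad kS_k^2=\sum_{j<k}\frac{j}{j+1}W_j^2 . \tag{3.1}$$

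So the rule looks for the place where the plot of $W_k$ meets, essentially, its own running root mean square. Note also that $S_k$ does not involve $R_{k+1}$.

Let $F$ be the distribution function of the distance to $\mathbf x$. Put $Q(u)=\log F^{-1}(u)$ and, where it exists, $h(u)=uQ'(u)$. We always assume

**(A)** $Q$ is continuously differentiable on some interval $(0,u_*)$, and for some $m,\rho>0$ and $b\neq0$,
$$h(u)=m^{-1}\{1+bu^\rho+o(u^\rho)\},\qquad u\to0 .$$

Suppose the data have a $C^2$ density, positive at $\mathbf x$, on a smooth embedded $m$-manifold. The Morse lemma gives a chart in which the distance to $\mathbf x$ is the Euclidean norm. If $f$ is the density in this chart, then $F'(r)$ is proportional to $r^{m-1}\{f(0)+r^2\Delta f(0)/(2m)+o(r^2)\}$. Since $h(F(r))=F(r)/(rF'(r))$, condition (A) holds with $\rho=2/m$ whenever $\Delta f(0)\ne0$.

The asymptotic bias and standard deviation of $W_k$ have equal size at

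$$k=N=\{(1+\rho)/|b|\}^{2/(1+2\rho)}\,n^{2\rho/(1+2\rho)},$$

and the optimal rate is $N^{-1/2}$.

Write $\mathcal Af(u)=u^{-1}\int_0^uf$. The population versions of $W_k$ and $S_k$ at $k=nu$ are $w=Q-\mathcal AQ$ and $s=\{\mathcal A(Q^2)-(\mathcal AQ)^2\}^{1/2}$. Differentiation gives identities familiar from mean residual life (Hall and Wellner, 1981):

$$(uw)'=h,\qquad (us^2)'=w^2. \tag{3.2}$$

Let $\mathcal C=\{u\in(0,1):w(u)=s(u)\}$. For the search over the whole sample we will assume

**(B)** $Q$ is continuous and square integrable on $(0,1)$, and $w(1-)\ne s(1-)$, where $w(1-)=\infty$ is allowed. The set $\mathcal C$ is finite. At each $u\in\mathcal C$, $Q$ is locally $C^1$, $h(u)>0$, and $(w-s)'(u)\neq0$.

By (3.2), the last requirement says that $h(u)\ne w(u)$.

The following heuristic explains Table 1. The process

$$D_k=k(W_k-S_k),\qquad D_0=0,$$

resembles a centered random walk until $k$ is of order $N$, when a drift carries it away. It makes about $\sqrt N$ visits to $[-1,1]$, so its smallest absolute value is about $N^{-1/2}$. This gives $|W_k-S_k|\approx N^{-3/2}$. At a point of $\mathcal C$ the walk passes zero at nonzero speed, which gives $|W_k-S_k|\approx1/n$. These two orders agree exactly when $\rho=1$, that is, when $m=2$.

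## 4 Some Results on the Choice of $k$

Let $B$ be a standard Brownian motion, let $\kappa=\operatorname{sgn}b$, and put

$$Y(t)=B(t)+\kappa t^{1+\rho},\qquad Z(t)=Y(t)-\int_0^t\frac{Y(u)}u\,du=\tilde B(t)+\frac{\kappa\rho}{1+\rho}\,t^{1+\rho}.$$

Here $\tilde B(t)=B(t)-\int_0^tB(u)\,du/u$ is again a standard Brownian motion (Jeulin and Yor, 1990). Let $L$ be the local time of $Z$ at zero, normalized as an occupation density, and put $\Lambda(dt)=t^{1-a}\,dL_t$.

On bounded intervals the law of $Z$ is equivalent to Wiener measure, and $Z$ has a last zero. Hence $0<\Lambda(0,T]\le\Lambda(0,\infty)<\infty$ almost surely, for every $T>0$. Given $B$, draw $\tau$ from $\Lambda/\Lambda(0,\infty)$, and put $\Xi=Y(\tau)/\tau$.

**THEOREM 4.1.** *Assume (A), and let $0\le a\le1$, $K_n/N\to\infty$ and $K_n/n\to0$. Then*

$$\big(\hat k/N,\ \sqrt N(\hat m-m)\big)\Rightarrow(\tau,\,-m\Xi). \tag{4.1}$$

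We first fix notation. Multiplying $Q$ by a positive constant does not change $\hat k$, so we take $m=1$ in the proofs of all the theorems. The letters $c,C$ denote positive constants, and $H$ denotes an $O_p(1)$ variable not depending on $k$. All three may change from line to line. A quantity is *negligible* if it tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$.

Write $R_j=F^{-1}(U_j)$, where the $U_j$ are uniform order statistics, and put $V_j=-\log(1-U_j)$, $V_0=0$. The variables

$$\eta_k=(n-k)(V_{k+1}-V_k),\qquad 0\le k<n,$$

are i.i.d. standard exponential. Let $\mathcal F_k=\sigma(\eta_0,\dots,\eta_k)$, $\lambda=3\log n$ and $k_1=\lceil\log^3n\rceil$. With probability tending to one, every $\eta_k$ is at most $\lambda$.

Set $q(v)=Q(1-e^{-v})$. By (3.1),

$$D_k=D_{k-1}-c_k+g_k(\eta_k), \tag{4.2}$$

where

$$c_k=kS_k-(k-1)S_{k-1},\qquad g_k(y)=k\Big\{q\Big(V_k+\frac y{n-k}\Big)-q(V_k)\Big\}$$

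are $\mathcal F_{k-1}$ measurable. Using (3.1) again, and differentiating, we find

$$c_k=\frac{S_{k-1}^2+W_{k-1}^2}{S_{k-1}+\frac k{k-1}S_k}\quad(k\ge2),\qquad g_k'(y)=h(u)\,\frac{k(1-u)}{(n-k)u}, \tag{4.3}$$

where $u=1-(1-U_k)e^{-y/(n-k)}\in[U_k,\,U_k+y/(n-k)]$.

For $k=\lfloor Nt\rfloor$ put $Y_n(t)=N^{-1/2}k(W_k-1)$ and $Z_n(t)=N^{-1/2}D_k$, both zero when $k=0$. Finally let $\omega_k=N^{-1/2}(k/N)^{-3/4}$, and fix $T\ge1$.

PROOF. We pass from the paths to their local time, and from the local time to the very small values of $|D_k|$.

**LEMMA 4.1.**

*(i) $(Y_n,Z_n)\Rightarrow(Y,Z)$ uniformly on $[0,T]$, and*
$$\sup_{t\le T}\Big|Z_n(t)-Y_n(t)+\int_{t\wedge\epsilon}^tY_n(u)\frac{du}u\Big|\quad\textit{is negligible.}$$

*(ii) There is $c>0$ such that, for all small $u_0>0$, the probability that*
$$|W_k-S_k|\ge cN^{-1/2}(k/N)^\rho\quad\textit{for all } TN\le k\le u_0n$$
*tends to one as $n\to\infty$ and then $T\to\infty$.*

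*(iii) Let $\delta_k=|c_k-1|+\sup_{0\le y\le\lambda}|g_k'(y)-1|$. Over $k_1<k\le TN$, we have $\max\delta_k=o_p(1)$ and $\delta_k\le H\omega_k$.*

PROOF. The variables $E_j=j\log(U_{j+1}/U_j)$ are also i.i.d. standard exponential. As long as $U_{j+1}<u_*$, the mean value theorem gives $j\log(R_{j+1}/R_j)=h(U_j^*)E_j$ with $U_j\le U_j^*\le U_{j+1}$. Writing $v_k=W_k-1$ and $t=k/N$, we get

$$kv_k=M_k+\Gamma_k,\qquad M_k=\sum_{j\le k}(E_j-1),\qquad\Gamma_k=\sum_{j\le k}(h(U_j^*)-1)E_j .$$

Kolmogorov's inequality on dyadic blocks yields

$$|M_k|\le H\min\{k^{2/3},\ \sqrt N(t^{1/4}+t^{3/4})\}. \tag{4.4}$$

The indices $j\le\log n$ contribute $o_p(1)$ to $\Gamma_k$. Uniformly in $j,k>\log n$, we have $nU_j^*/j\to1$ and $(1+\rho)k^{-1-\rho}\sum_{i\le k}i^\rho E_i\to1$ in probability. Hence, for any $\alpha\in(0,1)$ and all small $u_0$, with probability tending to one,

$$|\Gamma_k-\kappa\sqrt N\,t^{1+\rho}|\le\alpha\sqrt N\,t^{1+\rho}+1,\qquad k\le u_0n. \tag{4.5}$$

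In particular $|v_k|\le Hk^{-1/3}+C(k/n)^\rho$. Insert this in (3.1) and use $|\sqrt{1+y}-1-y/2|\le y^2$ for $y\ge-1$. This gives

$$\Big|S_k-1-\frac1k\sum_{j<k}v_j\Big|\le Hk^{-2/3}+C(k/n)^{2\rho},\qquad k\le u_0n, \tag{4.6}$$

with $C$ independent of $u_0$.

Donsker's theorem and (4.5) give $Y_n\Rightarrow Y$. By (4.6), $D_k=kv_k-\sum_{j<k}v_j+o_p(\sqrt N)$ uniformly in $k\le TN$. By (4.4) and (4.5), $N^{-1/2}\sum_{j\le\epsilon N}|v_j|\le H\epsilon^{1/4}$. This proves (i).

For $N\le k\le u_0n$, the same three displays give

$$\Big|\frac{D_k}{\sqrt N}-\frac{\kappa\rho}{1+\rho}t^{1+\rho}\Big|\le(2\alpha+Cu_0^\rho+o(1))\,t^{1+\rho}+Ht^{3/4}.$$

Taking $\alpha$ and $u_0$ small proves (ii).

They also show that $|W_k-1|+|S_k-1|$ is uniformly $o_p(1)$, and at most $H\omega_k$, for $k_1\le k\le TN$. By (4.3) this gives the bounds on $c_k$. Representing $U_k$ as a ratio of sums of exponentials shows that $nU_k-k$ also obeys (4.4). For the $u$ in (4.3), it follows that $|nu/k-1|$ is uniformly $o_p(1)$ and at most $H\omega_k$. Finally, $h(u)-1=O_p(N^{-1/2})$ and $n(1-u)/(n-k)=1+(k-nu)/(n-k)$. This proves (iii). □

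For random walks, results like the next one are classical; see Borodin and Ibragimov (1995). Since $D_k$ is not a random walk, we give a direct proof. Let $\chi$ be a smooth even probability density supported in $[-1,1]$, and let $\chi_\epsilon=\epsilon^{-1}\chi(\cdot/\epsilon)$.

**LEMMA 4.2.** *For every Schwartz function $f$ and every $t\le T$, the difference*

$$N^{-1/2}\sum_{k_1<k\le tN}f(D_{k-1})-\Big(\int f\Big)\int_0^t\chi_\epsilon(Z_n(u))\,du$$

*is negligible.*

PROOF. By linearity we may assume $\int f=1$. Let $\mathcal L\phi(z)=\mathbb E\phi(z+\eta-1)-\phi(z)$, with $\eta$ standard exponential, and let $\varphi(\theta)=e^{-i\theta}/(1-i\theta)$. The function $\theta^2/(1-\varphi(\theta))$ is smooth, equals 2 at the origin, and has derivatives of polynomial growth. So if $f(z)=\int\hat f(\theta)e^{i\theta z}d\theta$, then

$$\phi''(z)=\int\hat f(\theta)\frac{\theta^2}{1-\varphi(\theta)}e^{i\theta z}\,d\theta$$

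defines a Schwartz function with integral 2. Choose $\phi$ with $\phi'(\pm\infty)=\pm1$. Then $(\mathcal L\phi)''=f''$ and $\mathcal L\phi$ vanishes at infinity, so $\mathcal L\phi=f$.

Put $\psi=\phi-|\cdot|*\chi_{\epsilon\sqrt N}$. Then $|\psi|\le C+\epsilon\sqrt N$ and $|\psi'|\le C$. Moreover $\psi'\to0$ uniformly on $|z|\ge\epsilon\sqrt N$. By Taylor's formula,

$$\mathcal L\psi(z)=f(z)-N^{-1/2}\chi_\epsilon(z/\sqrt N)+O(\epsilon^{-2}N^{-1})$$

uniformly in $z$. It therefore suffices to show that $N^{-1/2}\sum\mathcal L\psi(D_{k-1})$ is negligible.

By (4.2), with probability tending to one,

$$D_k-D_{k-1}=\eta_k-1+r_k,\qquad|r_k|\le\delta_k(1+\eta_k),\qquad k_1<k\le TN. \tag{4.7}$$

Write

$$\psi(D_k)-\psi(D_{k-1})=\mathcal L\psi(D_{k-1})+\xi_k+\zeta_k,$$

where $\zeta_k=\psi(D_k)-\psi(D_{k-1}+\eta_k-1)$. The $\xi_k$ are then martingale differences. With $I_k=1\{|D_{k-1}|\le2\epsilon\sqrt N\}$, we have, uniformly in $k$,

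$$\mathbb E(\xi_k^2\mid\mathcal F_{k-1})\le CI_k+o(1),\qquad|\zeta_k|\le H(I_k+o(1))\,\omega_k(1+\eta_k),$$

the second with probability tending to one. By Lemma 4.1(i) and dominated convergence,

$$\mathbb E\,\frac1N\sum_{k_1<k\le tN}I_k(k/N)^{-3/4}\to\int_0^tu^{-3/4}\,\mathbb P(|Z(u)|\le2\epsilon)\,du .$$

The right side tends to zero with $\epsilon$. Since $\eta_k$ is independent of $I_k$, both $N^{-1/2}\sum\xi_k$ and $N^{-1/2}\sum\zeta_k$ are negligible. The telescoping sum is at most $2C+2\epsilon\sqrt N$ in absolute value, and the lemma follows. □

Obtaining Poisson limits from sums of conditional probabilities is a standard device (Durrett and Resnick, 1978). Here the sum has a random limit and we need convergence jointly with the path, so we use a change of measure.

**LEMMA 4.3.** *Let $\gamma\ge0$ be bounded and piecewise continuous on $[0,T]$, and let $\Psi$ be a bounded continuous functional of paths on $[0,T]$. Then*

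$$\mathbb E\big[\Psi(Y_n);\ \sqrt N|D_k|>\gamma(k/N)\text{ for all }1\le k\le TN\big]\to\mathbb E\Big[\Psi(Y)\exp\Big(-2\int_0^T\gamma\,dL\Big)\Big].$$

PROOF. Let $A_k=\{\sqrt N|D_k|\le\gamma(k/N),\ \eta_k\le\lambda\}$ and $p_k=\mathbb P(A_k\mid\mathcal F_{k-1})$. If $k\le k_1$ and $\eta_0,\dots,\eta_{k-1}\le\lambda$, then (4.3) gives $g_k'\ge c/\lambda$ on $[0,\lambda]$. So the probability that some $A_k$ with $k\le k_1$ occurs is at most $Ck_1\lambda N^{-1/2}+o(1)\to0$. From now on $k_1<k\le TN$, and we put $\Pi_n=\sum p_k$.

Restricted to $\{\eta_k\le\lambda\}$, the conditional density of $D_k$ at $z$ is $e^{-y}/g_k'(y)$, where $y\in[0,\lambda]$ solves $g_k(y)=z+c_k-D_{k-1}$. It is zero if there is no solution. When $\delta_k$ and $|z|$ are small and $n$ is large, this density lies between $f_-(D_{k-1})$ and $f_+(D_{k-1})$. Here $f_\pm$ are nonnegative Schwartz functions approximating $d\mapsto e^{d-1}1\{d<1\}$, with $f_-$ compactly supported, and their integrals can be taken arbitrarily close to 1.

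Lemmas 4.1(iii) and 4.2, with $\gamma$ approximated by step functions, now give

$$\max p_k=O_p(N^{-1/2}),\qquad\Pi_n-2\int_0^T\gamma(u)\chi_\epsilon(Z_n(u))\,du\ \text{ is negligible}. \tag{4.8}$$

Hence $(Y_n,\Pi_n)\Rightarrow(Y,2\int_0^T\gamma\,dL)$.

Fix $M$. Let $J_k$ be the indicator that $\max_{i\le k}p_i\le N^{-1/4}$ and $\sum_{i\le k}p_i\le M$, and let $J$ be the last of the $J_k$. Define $\tilde{\mathbb P}$ by generating the $\eta_k$ in order and, whenever $J_k=1$, redrawing $\eta_k$ until $A_k$ fails. For large $n$,

$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\prod_{k:J_k=1}\frac{1_{A_k^c}}{1-p_k}\le e^{2M},$$

and therefore

$$\mathbb E\Big[\Psi(Y_n)J\prod1_{A_k^c}\Big]=\tilde{\mathbb E}\Big[\Psi(Y_n)J\prod(1-p_k)\Big]. \tag{4.9}$$

The first draws and the final draws form a coupling of $\mathbb P$ and $\tilde{\mathbb P}$. The expected number of indices at which they differ is at most $M$, and with probability tending to one both sequences are bounded by $\lambda$. So for $k_1<j\le TN+1$ the two values of $V_j$ differ by $O_p(\lambda/n)$, and the earlier values agree.

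Since $q'(v)\le2/v$ near zero and $\lambda/k_1\to0$, the two values of $\log R_j$ differ by at most $H\lambda/j$. The two values of $kW_k=k\log R_{k+1}-\sum_{j\le k}\log R_j$ then differ by $O_p(\log^2n)$, uniformly in $k\le TN$. Thus $Y_n\Rightarrow Y$ under $\tilde{\mathbb P}$ as well.

Because $d\tilde{\mathbb P}/d\mathbb P$ is bounded, the approximations in Lemma 4.1(i) and (4.8) remain valid under $\tilde{\mathbb P}$. They express $\Pi_n$ through continuous functionals of $Y_n$, so $(Y_n,\Pi_n)$ has the same limit under both measures.

Finally, $J\prod(1-p_k)$ differs from $e^{-\Pi_n}$ by at most $e^{-M}+o_p(1)$, and $\mathbb P(J=0)\le\mathbb P(\Pi_n>M)+o(1)$. Let $n\to\infty$ and then $M\to\infty$ in (4.9). □

We return to the theorem. For an interval $I$, let

$$\mu_n(I)=\min_{k/N\in I}N^{3/2-a}k^a|W_k-S_k|=\min_{k/N\in I}\sqrt N\,(k/N)^{a-1}|D_k| .$$

Partition $(0,T]$ into intervals $I_1,\dots,I_r$, and apply Lemma 4.3 with $\gamma(t)=y_it^{1-a}$ on $I_i$. It shows that the $\mu_n(I_i)$ converge in $[0,\infty]^r$, jointly with $Y_n$. Given $Y$, the limits are independent exponential variables with rates $2\Lambda(I_i)$, where rate zero means the value $\infty$. Their minimum is finite and is attained only once. It falls at index $i$ with conditional probability $\Lambda(I_i)/\Lambda(0,T]$.

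By Lemma 4.1(ii),

$$\lim_{T\to\infty}\liminf_{n\to\infty}\mathbb P\big\{\mu_n((T,u_0n/N])\ge cN\big\}=1. \tag{4.10}$$

Refining the partition and letting $T\to\infty$ gives $(Y_n,\hat k/N)\Rightarrow(Y,\tau)$. Now $\sqrt N(W_k-1)=Y_n(t)/t$ at $t=k/N$. Since $Y$ is continuous and $\tau>0$, (4.1) follows. The argument applies without change to $K_n=\lfloor u_0n\rfloor$. □

DISCUSSION.

1. The rule attains the rate $N^{-1/2}$ without knowledge of $m$, $\rho$ or $b$, and without an iterated logarithm. The statement is for fixed $F$, so it does not conflict with the uniform lower bounds of Section 2.

2. Even given the entire limiting path, the selected index remains random. The local time describes how the rule chooses among the many nearly exact solutions of $W_k=S_k$.

We now remove the restriction on the range.

**THEOREM 4.2.** *Assume (A) and (B), and let $0\le a\le1$ and $K_n=n-1$.*

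*(i) If $\mathcal C$ is empty, or if $\rho+a>1$, then (4.1) holds.*

*(ii) If $\mathcal C$ is nonempty and $\rho+a<1$, then $\operatorname{dist}(\hat k/n,\mathcal C)\to0$ and $\hat m-1/w(\hat k/n)\to0$ in probability.*

*(iii) If $\mathcal C$ is nonempty and $\rho+a=1$, then $\operatorname{dist}(\hat k/n,\mathcal C\cup\{0\})\to0$ in probability. For $0<u<\min\mathcal C$, the probability that $\hat k\le un$ is bounded away from 0 and 1 for large $n$.*

**COROLLARY 4.1.** *Let the data be standard normal in $\mathbb R^m$, and let $\|\mathbf x\|^2\ne m$. Then (A) and (B) hold with $\rho=2/m$. If $\|\mathbf x\|^2<m$, then $\mathcal C$ is empty. If $\|\mathbf x\|^2>m$, then $\mathcal C$ consists of one point $u$, and $1/w(u)>m$. In particular, Table 1 holds.*

DISCUSSION.

1. On smooth manifolds the critical dimension is $2/(1-a)$. Dividing the difference by its standard error amounts to taking $a=1/2$, and only moves the critical dimension from two to four.

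2. For $a=1$ there is no critical dimension. Under (A) and (B), minimizing $k|W_k-S_k|$ over the whole sample always attains the optimal rate.

The rules (1.1) have a second defect, which no choice of $a\in[0,1]$ removes.

**THEOREM 4.3.** *For $0\le a\le1$ and all large $z$, $\mathbb P(|\Xi|>z)\ge c/z$. For $p>0$, $\mathbb E|\Xi|^p$ is finite if and only if $p<1$.*

Both defects come from rewarding agreement at a single $k$. We can instead ask for agreement at all indices up to $k$.

**THEOREM 4.4.** *Assume only (A), and let $\tilde k$ minimize*

$$\max_{j\le k}\ \frac jk\,|W_j-S_j|$$

*over $1\le k<n$. Then, for all $z>0$,*

$$\limsup_{n\to\infty}\mathbb P\big(\sqrt N\,|\hat m_{\tilde k}-m|>z\big)\le C\exp(-cz^{2/3}).$$

DISCUSSION.

1. Whenever (4.1) holds, Theorem 4.3 and Fatou's lemma give $\sqrt N\,\mathbb E\min(|\hat m-m|,1)\to\infty$. The rules (1.1) thus attain the optimal rate in probability but not in mean.

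2. Theorem 4.4 is asymptotic and does not assert a bound on finite sample risk. We have also not treated the global estimate obtained by averaging over $\mathbf x$.

PROOF OF THEOREM 4.2. Take $u_0$ as in Lemma 4.1(ii) and smaller than every point of $\mathcal C$.

The empirical quantile function of the log distances converges to $Q$ in $L^2(0,1)$ and locally uniformly. For $k\ge(1-\delta)n$, the value $\log R_{k+1}$ lies between $Q(1-\delta)-o_p(1)$ and $Q(1-)$. It follows from (B) that, for any neighborhood $\mathcal N$ of $\mathcal C$, with probability tending to one,

$$|W_k-S_k|\ge c\quad\text{whenever }k>u_0n\text{ and }k/n\notin\mathcal N. \tag{4.11}$$

This and the proof of Theorem 4.1 settle the case of empty $\mathcal C$.

Otherwise, put $d_n=\min_{k>u_0n}|D_k|$ and $\mathcal G=\mathcal F_{\lfloor TN\rfloor}$. We claim that, for $y>0$,

$$\mathbb P(d_n\le y\mid\mathcal G)\le Cy+o_p(1),\qquad\mathbb P(d_n>y\mid\mathcal G)\le Ce^{-cy}+o_p(1), \tag{4.12}$$

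with constants independent of $T$.

Fix $u\in\mathcal C$. Write $h=h(u)$ and $w=w(u)$, and let $\alpha=\min(h,w,|h-w|)/3$. By (4.3), for a small enough window $|k/n-u|\le\delta$, with probability tending to one every $k$ in the window satisfies

$$|c_k-w|\le\alpha,\qquad\sup_{[0,\lambda]}|g_k'-h|\le\alpha,\qquad\eta_k\le\lambda. \tag{4.13}$$

Let $G_k\in\mathcal F_{k-1}$ be the event that (4.13) holds at the earlier indices of the window and that its first two conditions hold at $k$.

Under (4.13), the increment of $D_k$ lies between $(h-\alpha)\eta_k-(w+\alpha)$ and $(h+\alpha)\eta_k-(w-\alpha)$. The means of these two bounds are nonzero and have the same sign. So after a first visit to an interval of length one, the probability of another visit $j$ steps later, with (4.13) holding in between, is at most $Ce^{-cj}$. Hence, for every such interval $I$,

$$\mathbb E\Big[\sum_k1_{G_k}1\{D_{k-1}\in I\}\ \Big|\ \mathcal G\Big]\le C, \tag{4.14}$$

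where the sum is over the window.

On $G_k$, the conditional density of $D_k$ restricted to $\{\eta_k\le\lambda\}$ is at most $Ce^{-c|D_{k-1}|}$ on $[-1,1]$. Sum over unit intervals by (4.14), and then over the finitely many windows. Together with (4.11), this gives the first half of (4.12).

With probability tending to one, $D_k$ has opposite signs at the two ends of a window. Under (4.13) a downward step has size at most $2w$. So if $d_n>y>2w$, some step goes from below $-y$ to above zero. On $G_k$, such a step with $\eta_k\le\lambda$ has conditional probability at most $e^{-c|D_{k-1}|}1\{D_{k-1}<-y\}$. Another use of (4.14) gives the second half of (4.12).

Let $\mu_n^*$ be the minimum of $N^{3/2-a}k^a|W_k-S_k|$ over $k>u_0n$. Then

$$\theta_nd_n\le\mu_n^*\le u_0^{a-1}\theta_nd_n,\qquad\theta_n=N^{3/2-a}n^{a-1}=Cn^{(\rho+a-1)/(1+2\rho)} .$$

The index attaining $\mu_n^*$ has $|D_k|=O_p(1)$. By (4.11), its ratio to $n$ approaches $\mathcal C$.

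Recall that $\mu_n((0,T])$ has a limit law on $(0,\infty)$. By (4.12), $\mu_n^*$ tends in probability to $\infty$ if $\rho+a>1$, and to $0$ if $\rho+a<1$. With (4.10), this proves (i) and (ii).

If $\rho+a=1$, then $\theta_n$ is constant. By (4.12) we can choose $y_1,y_2>0$, independent of $T$, so that each of $\{\mu_n^*>y_1\}$ and $\{\mu_n^*<y_2\}$ has conditional probability at least $\frac12-o_p(1)$ given $\mathcal G$. Since $\mu_n((0,T])$ is $\mathcal G$ measurable,

$$\liminf\mathbb P\{\mu_n((0,T])<\mu_n^*\}\ge\tfrac12\,\mathbb E\big(1-e^{-2y_1\Lambda(0,1]}\big)>0,$$

$$\liminf\mathbb P\{\mu_n^*<\mu_n((0,T])\}\ge\tfrac12\,\mathbb E\,e^{-2y_2\Lambda(0,\infty)}>0 .$$

Neither bound depends on $T$, so (4.10) gives (iii). □

PROOF OF COROLLARY 4.1. The normal density $f$ satisfies $\Delta f(\mathbf x)=(\|\mathbf x\|^2-m)f(\mathbf x)$, which gives (A). The function $Q$ is smooth and square integrable, $h$ is positive, and $w(1-)=\infty>s(1-)$. To find $\mathcal C$ we use a shape argument of the kind given by Glaser (1980).

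The density of the log distance at $\log r$ is proportional to

$$r^me^{-r^2/2}\prod_i\big(1+\|\mathbf x\|^2r^2/j_i^2\big).$$

Here the $j_i$ are the positive zeros of the Bessel function $J_{m/2-1}$, and $\sum j_i^{-2}=1/(2m)$. The derivative of the logarithm of this density with respect to $\log r$ is

$$\ell=m-r^2+2\sum_i\frac{\|\mathbf x\|^2r^2}{j_i^2+\|\mathbf x\|^2r^2}.$$

As a function of $r^2$ it is concave, strictly so if $\mathbf x\ne0$. Its initial slope is $\|\mathbf x\|^2/m-1$, and its limiting slope is $-1$.

Regard $\ell$ as a function of $u=F(r)$. The density at $Q(u)$ equals $u/h(u)$, and its derivative in $u$ is $\ell$. With (3.2), this gives

$$1/h=\mathcal A\ell,\qquad w=\mathcal Ah,\qquad s^2=\mathcal A(w^2).$$

If $\|\mathbf x\|^2<m$, then $\ell$ strictly decreases. So $h$ and $w$ strictly increase, and $w>s$ everywhere.

Now let $\|\mathbf x\|^2>m$. Call a function V-shaped if it strictly decreases up to a turning point in $(0,1]$ and strictly increases afterwards. We have

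$$u^2(\mathcal Ag)'(u)=u(g-\mathcal Ag)(u)=\int_0^uv\,dg(v).$$

So if $g$ is V-shaped, then $\mathcal Ag$ is V-shaped, and its turning point is either 1 or strictly later than that of $g$. Moreover $g-\mathcal Ag$ is negative before the new turning point and positive after it.

Since $-\ell$ is V-shaped, so in turn are $-1/h$, $h$, $w$ and $s$. Since $w(1-)>s(1-)$, there is exactly one crossing $u$, the turning point of $s$. It lies beyond the turning point of $w$, so $h(u)>w(u)$, which completes (B). Finally, $w(u)=s(u)<s(0+)=1/m$. □

PROOF OF THEOREM 4.3. By symmetry take $\kappa=1$. Put

$$\Theta_t=\sup_{u\ge t}\frac1u\Big|Y(u)-\frac{1+\rho}\rho Z(u)\Big|=\sup_{u\ge t}\frac1u\Big|B(u)-\frac{1+\rho}\rho\tilde B(u)\Big| .$$

Time inversion and the reflection principle give

$$\mathbb P(\Theta_t>z)\le Ce^{-ctz^2}. \tag{4.15}$$

Since $Z(\tau)=0$, we have $|\Xi|\le\Theta_t$ on $\{\tau\ge t\}$.

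The weight $t^{1-a}$ is nondecreasing. So for $t\le1$ and $0<p<1$,

$$\mathbb P(\tau\le t)\le\mathbb E(L_t/L_1)\le\mathbb E(L_t/L_1)^p\le C_p\,t^{p/2}.$$

The last step is Hölder's inequality. The Girsanov density of $Z$ on $[0,1]$ has all moments, and under Wiener measure $L_t$ is distributed as $\sqrt t\,|\mathcal N(0,1)|$. Taking $t=z^{-2+\epsilon}$ and using (4.15) shows that $\Xi$ has all absolute moments of positive order less than one.

For the lower bound, note that $(Y(t)-Z(t))/t$ has derivative $Z(t)/t^2$. Hence

$$\Xi=Y(1)-Z(1)-\int_\tau^1Z(u)\,u^{-2}\,du . \tag{4.16}$$

For small $t$, let $G$ be the event that

$$Z\ge-\sqrt t\ \text{ on }[t/2,t],\qquad Z>0\ \text{ on }[t,3t],\qquad Z\ge18\sqrt t\ \text{ on }[2t,3t].$$

As $t\to0$, the law of $Z(t\,\cdot)/\sqrt t$ on $[0,3]$ tends to Wiener measure in total variation. So $\mathbb E\{1_G\,\Lambda[t/2,t]/\Lambda(0,t]\}$ tends to a positive constant.

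Condition on a path in $G$ up to time $3t$. By the reflection principle, $Z$ stays positive until time 1 and ends above 1 with probability at least $c\sqrt t$. After time 1 its drift is at least $\rho$, so it then avoids zero forever with probability at least $1-e^{-2\rho}$.

Thus, with probability at least $c\sqrt t$, the event $G$ occurs, $Z>0$ on $[t,\infty)$, and $\tau\in[t/2,t]$. In that case the integral in (4.16) is at least $t^{-1/2}(-1+18/6)=2t^{-1/2}$. Therefore

$$\mathbb P(|\Xi|>t^{-1/2})\ge c\sqrt t-\mathbb P\big(|Y(1)-Z(1)|\ge t^{-1/2}\big).$$

The last term is a Gaussian tail, and the bound follows. □

PROOF OF THEOREM 4.4. It suffices to consider large $z$. Put $y=z^{1/3}$ and $t=z^{-4/3}$. The index $\tilde k$ minimizes

$$\Phi_k=\sqrt N\,k^{-1}\max_{j\le k}|D_j| .$$

Since $\Phi_{\lfloor N\rfloor}\Rightarrow\sup_{[0,1]}|Z|$, we have $\limsup\mathbb P(\Phi_{\tilde k}>y)\le Ce^{-cy^2}$. We now locate the indices with $\Phi_k\le y$.

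*Large $k$.* On the event in Lemma 4.1(ii), $\Phi_k\ge cT^\rho$ for $TN\le k\le u_0n$. For $k>u_0n$, on the same event, $\Phi_k\ge\sqrt N\,|D_{\lfloor u_0n\rfloor}|/n\to\infty$. So the probability that $\Phi_k\le y$ for some $k\ge TN$ vanishes as $n\to\infty$ and then $T\to\infty$.

*Very small $k$.* For $k\le N^{1/3}$ we have $\Phi_k\ge N^{1/6}W_1$. This tends to infinity in probability, because $W_1$ has an exponential limit law.

*The range $N^{1/3}\le k\le\epsilon N$.* Cover it by dyadic blocks $[K,2K)$. If $\Phi_k\le y$ somewhere in a block, then $\max_{j\le K}|D_j|\le d$, where $d=2yK/\sqrt N$. Expanding $D_K^2-D_{k_1}^2$ and using (4.7), with sums over $k_1<j\le K$, we get

$$\sum(D_j-D_{j-1})^2\le d^2+2\Big|\sum D_{j-1}1\{|D_{j-1}|\le d\}(\eta_j-1)\Big|+2dH\sum\omega_j(1+\eta_j).$$

By (4.7) and the law of large numbers, with probability tending to one the left side is at least $K/2$ for all the blocks. With $H$ replaced by a constant $H_0$, the right side has expectation at most $C(y,H_0)K(K/N)^{1/4}$. Markov's inequality, summed over the blocks, bounds the probability for this range by

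$$C(y,H_0)\,\epsilon^{1/4}+\mathbb P(H>H_0)+o(1).$$

This vanishes as $n\to\infty$, $\epsilon\to0$ and $H_0\to\infty$, in that order.

*The range $\epsilon N\le k\le tN$.* By Lemma 4.1(i), the probability is asymptotically at most

$$\sum_{i\ge0}\mathbb P\Big(\sup_{[0,\,2^{-i-1}t]}|Z|\le y2^{-i}t\Big)\le\sum_{i\ge0}Ce^{-c2^i/(y^2t)}\le Ce^{-c/(y^2t)} .$$

Here Anderson's inequality removes the drift, and the Brownian small ball estimate bounds each term.

It remains to consider $tN\le\tilde k\le TN$ with $\Phi_{\tilde k}\le y$. At $u=\tilde k/N$ we then have $|Z_n(u)|/u\le y$, and so

$$\sqrt N\,|W_{\tilde k}-1|\le\frac{1+\rho}\rho\,y+\sup_{t\le u\le T}\frac1u\Big|Y_n(u)-\frac{1+\rho}\rho Z_n(u)\Big| .$$

By Lemma 4.1(i) and (4.15), the right side exceeds $z/2$ with probability asymptotically at most $Ce^{-ctz^2}$. Since $y^2=1/(y^2t)=tz^2=z^{2/3}$, taking reciprocals completes the proof. □

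## References

BICKEL, P.J. and YAN, D. (2008). Sparsity and the possibility of inference. *Sankhyā*, **70-A**, 1-24.

BORODIN, A.N. and IBRAGIMOV, I.A. (1995). Limit theorems for functionals of random walks. *Proc. Steklov Inst. Math.*, **195**.

BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.*, **9**, 2751-2792.

CARPENTIER, A. and KIM, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, **25**, 1133-1144.

CLAUSET, A., SHALIZI, C.R. and NEWMAN, M.E.J. (2009). Power-law distributions in empirical data. *SIAM Rev.*, **51**, 661-703.

DANIELSSON, J., DE HAAN, L., PENG, L. and DE VRIES, C.G. (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.*, **76**, 226-248.

DEL CASTILLO, J., DAOUDI, J. and LOCKHART, R. (2014). Methods to distinguish between polynomial and exponential tails. *Scand. J. Stat.*, **41**, 382-393.

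DREES, H., JANSSEN, A., RESNICK, S.I. and WANG, T. (2020). On a minimum distance procedure for threshold selection in tail analysis. *SIAM J. Math. Data Sci.*, **2**, 75-102.

DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.*, **75**, 149-172.

DURRETT, R. and RESNICK, S.I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.*, **6**, 829-846.

GLASER, R.E. (1980). Bathtub and related failure rate characterizations. *J. Amer. Statist. Assoc.*, **75**, 667-672.

GUILLOU, A. and HALL, P. (2001). A diagnostic for selecting the threshold in extreme value analysis. *J. Roy. Statist. Soc. (B)*, **63**, 293-305.

HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. (B)*, **44**, 37-42.

HALL, P. and WELSH, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079-1084.

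HALL, W.J. and WELLNER, J.A. (1981). Mean residual life. In *Statistics and Related Topics*, 169-184. North-Holland, Amsterdam.

HILL, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163-1174.

JEULIN, T. and YOR, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV*, 227-265.

LEDERER, J., SABOURIN, A. and TAHERI, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

LEVINA, E. and BICKEL, P.J. (2005). Maximum likelihood estimation of intrinsic dimension. *Advances in NIPS*, **17**.

PENROSE, M.D. and YUKICH, J.E. (2013). Limit theory for point processes in manifolds. *Ann. Appl. Probab.*, **23**, 2161-2211.

WELFORD, B.P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics*, **4**, 419-420.
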